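# The resolution limit of group context trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how weak a context can be and still be detected from $L$ independent stationary processes that share a context tree but have their own transition probabilities. Each process is observed for $n$ steps and is $\beta$-mixing at rate $\Gamma b^{-\theta}$. The estimator must return a subtree of the true tree with prescribed confidence. For leaves of bounded length whose probabilities exceed a small constant, we find the minimax separation up to constant factors, for every $\theta>0$, every $L$ and all large $n$. The lower bound requires at least four letters and a sufficiently large constant $\Gamma$.

At fixed confidence the separation first decreases like $n^{-1/2}L^{-1/4}$. When $\theta<1$ it then slows to order $L^{-1/6}$. It finally stops at $n^{-1-\theta/2}(\log n)^{1/4}$ if $\theta\ge1$, and at $n^{-5/6-2\theta/3}(\log n)^{1/6}$ if $\theta<1$. This floor is an exact failure of identification: we construct two finite populations of Markov chains of order $n$ whose trees differ at depth two and whose samples have the same law. The upper bound is attained by a new estimator, whose protection against overestimation needs no mixing assumption.

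**Keywords:** group context tree, model selection, minimax separation, $\beta$-mixing, identification.

## 1. Introduction

A context tree records which suffixes of the past determine the law of the next symbol of a process. These models were introduced by Rissanen [14] and studied as variable length Markov chains by Bühlmann and Wyner [3]. Belloni and Oliveira [1] proposed a *group* version, in which $L$ independent processes share the tree while their transition probabilities are unrelated. Their approximate group context tree (AGCT) estimator has two model selection properties.

- *No overestimation.* With probability at least $1-\delta$ the selected tree is contained in the true one, even if the true tree is infinite.
- *Detection.* For finite trees and exponentially mixing processes, under growth conditions on the tree, all leaves are recovered when their transition probabilities are separated by much more than $\sqrt{\log n/(\pi n)}$. Here $\pi$ is the smallest probability of a leaf.

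With many processes the AGCT confidence radii improve to order $\sqrt{\log\log n/(\pi n)}$, and they do not shrink further as $L$ grows. We ask how much can be gained by any method that keeps the first property. We work in the general class of [1], that of polynomially $\beta$-mixing processes, and consider short and frequent leaves. The gain turns out to be polynomial in $L$ up to a limit set by the mixing exponent. The limit is present although the leaves typically occur a constant fraction of the time.

For a single process, consistency of truncated trees is proved in [5], and finite sample bounds for over- and underestimation are given in [8]. Gallo and Leonardi [6] show that the tree of a general ergodic process admits lower confidence bounds but no nontrivial upper ones, which supports our one-sided formulation. Two sources that share some contexts are studied in [7]. These works do not give a detection boundary for a group. Related results on stratified testing and on panel data are discussed in Section 6.

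Section 2 defines the estimator, and Section 3 lists the assumptions. Section 4 gives a finite sample guarantee and our main result, the minimax separation. Section 5 presents the two populations that cannot be told apart. Section 6 contains comparisons and limitations, and Section 7 concludes. The proofs are in three appendices.

### 1.1. Notation

The alphabet $A$ is finite and $e$ is the empty word. We write $w'\succeq w$ if $w$ is a suffix of $w'$. The parent $\mathrm{par}(w)$ is obtained by deleting the first letter of $w$. The function $\mathrm{clip}$ projects $\mathbb R$ onto $[-1,1]$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants. We put
$$\Psi_\rho(z)=z+z^{1/2}+(\rho z)^{1/3}.$$

## 2. Setting for detecting shared contexts

A *group* is a family of independent stationary $A$-valued processes $X(1),\dots,X(L)$. We observe $X_1^n(\ell)$ for each $\ell$. The stationary probability of a word $w$ in process $\ell$ is $\pi_\ell(w)$.

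A word $u$ is *sufficient* if, for each $\ell$, the conditional law of $X_0(\ell)$ given the whole past equals a fixed law $p_\ell(\cdot|u)$ almost surely on the event that the past ends with $u$. Every word with a sufficient suffix is sufficient. The minimal complete context tree of the group is
$$T^*=\{e\}\cup\{au:\ a\in A,\ u\text{ is not sufficient}\}.$$
Its leaves are the sufficient words that have no sufficient proper suffix.

### 2.1. The paired estimator

Fix $\delta\in(0,1)$ and a finite set $\mathcal M$ of pairs $(m,r)$ of powers of two with $r\le m$. We run one test for each $(m,r)\in\mathcal M$, each letter $a$, and each pair of words $w,w'$ neither of which is a suffix of the other. The first two steps are applied to each process separately.

**Step 1: Pairing.** *Scan the sample for an occurrence of $w$, then the next occurrence of $w'$, then the next occurrence of $w$, and so on. Let $\tau_1<\tau_1'<\tau_2<\cdots$ be the times at which these occurrences end. Set $O_i=1\{\tau_i<n\}$ and $O_i'=1\{\tau'_i<n\}$. Let $Y_i$ and $Y_i'$ indicate that the letters at times $\tau_i+1$ and $\tau_i'+1$ equal $a$.*

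We say that pair $i$ is *opened* if $O_i=1$ and *closed* if $O'_i=1$. At most one pair is opened and not closed.

**Step 2: Scoring.** *For $0\le b\le m/r$ let $I_b=\{m+(b-1)r+1,\dots,m+br\}$. Define*
$$\varphi_b=\mathrm{clip}\Big(\frac1{4\sqrt r}\sum_{i\in I_b}(Y_i-Y'_i)\Big),\qquad \hat q=\frac1m\sum_{i=1}^mY_i'.$$
*Put $f_i=\varphi_{b-1}$ for $i\in I_b$, $b\ge1$. The score of the process is*
$$U_\ell=\sum_{i=m+1}^{2m}f_i\big[O_iY_i-O'_iY'_i-(O_i-O_i')\hat q\big].$$

Unopened pairs contribute zero, and the other terms involve only observed quantities. The weight $f_i$ guesses the direction of the effect from the preceding block. The estimate $\hat q$ replaces the missing outcome of an unclosed pair.

**Step 3: Growing the tree.** *A test rejects if $\sum_\ell U_\ell$ exceeds the threshold (2.1) below. Start from $\widehat T=\{e\}$. For each rejection, add the children of every suffix of the longest common suffix of $w$ and $w'$.*

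### 2.2. Data-driven choice of threshold

Let $k$ be the number of processes in which some pair $i\in(m,2m]$ is opened and not closed. The threshold is
$$2\sqrt{mLt}+\mathrm{pen}(k),\qquad \mathrm{pen}(k)=k\sqrt{\frac{\log(4eL/k)}{2m}},\tag{2.1}$$
where $\mathrm{pen}(0)=0$ and
$$t=\log(8|A||\mathcal M|/\delta)+(|w|+|w'|)\log(2|A|).$$
The first term covers martingale fluctuations. The second is needed because a process may leave a pair unclosed precisely when $\hat q$ is inaccurate.

## 3. Assumptions

**Assumption 1 (Framework).** The $L$ processes are independent and stationary.

**Assumption 2 (Support and continuity).** The processes have the same support, and their transition probabilities have versions that are continuous functions of the past.

**Assumption 3 (Polynomial $\beta$-mixing).** For every process and every $b\ge1$,
$$\beta(b):=\mathbb E\sup_{E\in\sigma(X_b,X_{b+1},\dots)}\big|\mathbb P(E\mid X_{-\infty}^0)-\mathbb P(E)\big|\le\Gamma b^{-\theta}.$$

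Together these are the three assumptions of [1]. Let $\mathcal G(\Gamma,\theta)$ be the class of groups that satisfy them. Our upper bounds do not use Assumption 2. The groups in our lower bounds satisfy all three.

## 4. Finite sample analysis

### 4.1. Detection without mixing assumptions

**Theorem 1 (proven in Appendix A).** *There is an absolute constant $C_0$ such that the following holds under Assumption 1.*

1. *$\mathbb P(\widehat T\subset T^*)\ge1-\delta$.*
2. *Let $w\ne w'$ be leaves of $T^*$ with $w'\succeq\mathrm{par}(w)$. Let $m$ be a power of two and $\rho\in(0,1)$, and suppose each process closes at least $2m$ pairs with probability at least $1-\rho$. Take*
$$z\ge\sqrt{t/L}+\frac{\rho\sqrt{\log(e/\rho)}}{m},\qquad \alpha_0=C_0\Psi_\rho(z).$$
*Let $r$ be the largest power of two not exceeding $m\min\{1,\alpha_0^2/(128\rho)^2\}$, and suppose $(m,r)\in\mathcal M$. If some letter $a$ satisfies*
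$$\frac1L\sum_\ell|p_\ell(a|w)-p_\ell(a|w')|\ge\frac{\alpha_0}{\sqrt m},$$
*then $\mathbb P(w\in\widehat T)\ge1-\delta-128\rho$.*

### 4.2. Main result for $\beta$-mixing processes

The next definition is a leafwise version of the separation in [1, Example 1], with the averaging norm that [1] uses for many processes.

**Definition 1.** A leaf $w$ of $T^*$ is *$(h,\pi,d)$-separated* if there is another leaf $w'\succeq\mathrm{par}(w)$ such that $|w|,|w'|\le h$, $\ \pi_\ell(w),\pi_\ell(w')\ge\pi$ for all $\ell$, and
$$\frac1L\sum_\ell\|p_\ell(\cdot|w)-p_\ell(\cdot|w')\|_{\rm tv}\ge d.$$

**Definition 2.** The *minimax separation* $d^*(n,L,\delta)$ is the infimum of those $d$ for which some estimator $\widetilde T$ has the following two properties, for every group of $L$ processes in $\mathcal G(\Gamma,\theta)$:

- $\mathbb P(\widetilde T\subset T^*)\ge1-\delta$;
- $\mathbb P(w\in\widetilde T)\ge3/4$ for every $(h,\pi,d)$-separated leaf $w$.

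**Theorem 2 (Main theorem; proven in Appendix C).** *For each $\theta>0$ there is $\Gamma_0(\theta)$ with the following property. Fix $|A|\ge4$, $h\ge2$, $0<\pi\le1/20$ and $\Gamma\ge\Gamma_0$. For all $n\ge n_0$, $L\ge1$ and $0<\delta\le1/16$,*
$$d^*(n,L,\delta)\asymp\min\Big\{1,\ \frac{z+z^{1/2}+(n^{-\theta}z)^{1/3}}{\sqrt n}\Big\},\qquad z=\sqrt{\frac{\log(1/\delta)}L}+\frac{\sqrt{\log n}}{n^{1+\theta}}.\tag{4.1}$$
*The implied constants and $n_0$ depend only on $\theta,\Gamma,h,\pi,|A|$.*

Write $L'=L/\log(1/\delta)$ and $L_*=n^{2+2\theta}/\log n$. Before truncation at one, the rate is as follows.

| Range | Order of $d^*$ |
|---|---|
| $L'\le1$ | $n^{-1/2}L'^{-1/2}$ |
| $1\le L'\le\min\{n^{4\theta},L_*\}$ | $n^{-1/2}L'^{-1/4}$ |
| $n^{4\theta}\le L'\le L_*$ (only for $\theta<1$) | $n^{-1/2-\theta/3}L'^{-1/6}$ |
| $L'\ge L_*$ | $d_\infty(n)$ |

Here
$$d_\infty(n)=\begin{cases}n^{-1-\theta/2}(\log n)^{1/4},&\theta\ge1,\\ n^{-5/6-2\theta/3}(\log n)^{1/6},&0<\theta<1.\end{cases}$$

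The rate can be attained without knowing $\Gamma,\theta,h$ or $\pi$ when $\delta\le1/\log n$. This includes the choice $\delta=n^{-\xi}$ of [1].

**Corollary 1 (Adaptivity; proven in Appendix C).** *Fix any $A,\Gamma,\theta,h$ and $\pi>0$. Let $\mathcal M$ consist of all pairs of powers of two with $r\le m\le n$. Let $n$ be large and $\delta\le1/\log n$. Under Assumptions 1 and 3, with probability at least $1-C\delta-Cn^{-\theta}$, the tree $\widehat T$ is contained in $T^*$ and contains every $(h,\pi,Cn^{-1/2}\Psi_{n^{-\theta}}(z))$-separated leaf, where $z$ is as in (4.1).*

In particular, $\widehat T=T^*$ on this event if $T^*$ is finite and all its leaves are separated in this way.

## 5. An example with two trees and one sampling law

Take the alphabet $\{+,-,\star,0\}$.

**Theorem 3 (proven in Appendix B).** *For each $\theta>0$ there are $c,\Gamma_0,n_0$ such that the following holds for $n\ge n_0$ and $d=c\,d_\infty(n)$. There exist stationary Markov chains $S_+,S_-$ and $B_j,F_j$, $j\in\{-1,0,1\}$, of order $n$, and probability weights $\omega_j$, with these properties.*

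1. *The eight chains have a common support, satisfy $\beta(b)\le\Gamma_0b^{-\theta}$, and give probability at least $1/20$ to each of the words $+\star$ and $-\star$.*
2. *For $S_+$ and $S_-$, the words $+\star$ and $-\star$ are sufficient, and their transition laws are at total variation distance $d$.*
3. *For every $B_j$ and every $F_j$, the word $\star$ is sufficient.*
4. *As laws of $n+1$ consecutive letters,*
$$\tfrac18S_++\tfrac18S_-+\tfrac14\sum_jB_j=\sum_j\omega_jF_j.\tag{5.1}$$

Draw the laws of the $L$ processes independently from the left side of (5.1). About a quarter of them then depend on the letter before $\star$. Draw them from the right side, and none does. The data have the same distribution in both cases, for every $L$.

The exponents have the following informal explanation. Assumption 3 allows a process to begin a pause of length $n$ at an average rate of order $\varepsilon=n^{-1-\theta}$. Pauses that depend on the past change the composition of the population that remains active. If the transition probabilities in that population differ by $\sqrt{\log n/n}$, this selection can shift predictions by $\varepsilon\sqrt{\log n/n}$.

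A true effect $\pm d$ shifts predictions by $d$ times the posterior mean of its sign. That mean is normally of order $d\sqrt n$, but pauses can also hold it down to $d^2/\varepsilon$. The floor solves
$$d\min\{d\sqrt n,\ d^2/\varepsilon\}=\varepsilon\sqrt{\log n/n}.$$

## 6. Discussion and comparisons

### 6.1. Comparisons with independent strata and panel data

The first two rows of the table are the familiar rates for detecting a dense signal of unknown direction. We prove their lower bounds by Ingster's second moment method [11]. Canonne, Diakonikolas, Kane and Stewart [4] find the sample complexity of testing conditional independence of two binary variables across many strata. Their observations are independent, and there is no identification floor. Like them, we add null components to both hypotheses. In their construction these supply noise, whereas ours are modified to absorb the signal exactly.

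The closest precedent for Theorem 3 is the work of Bonhomme, Dano and Graham [2]. They show that feedback generally prevents point identification of a common coefficient in a binary panel with a fixed number of periods. In their model the sign of the coefficient remains identified. Here the directions vary between processes, the existence of the effect is unidentified, and the processes must be stationary and mixing. We also obtain the sharp size of the undetectable effects as $n$ grows. We take from [2] and from Honoré and Tamer [10] the view of observational equivalence as a linear feasibility problem.

Pairing outcomes to remove a nuisance probability goes back to Wald [15], and predictable weights are standard in sequential testing. The proofs also use the standard description of stationary laws as flows on a de Bruijn graph, and an exponential drift argument in the manner of Hajek [9].

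### 6.2. Scope

Theorem 2 treats $h$ and $\pi$ as constants. Theorem 1 also applies to long or rare words, but we do not claim that it is optimal for them. We prove no lower bound for alphabets of two or three letters.

The chains in the lower bounds have deep and rare branches, in addition to the frequent leaves being tested. The general theory of [1] allows such branches, but the parametric setting of [1, Example 1] excludes them. We claim no floor for that smaller class.

## 7. Conclusion

For short and frequent contexts, a shared tree can be detected polynomially below the noise level of each individual process. Under polynomial mixing the gain ends after about $n^{2+2\theta}\log(1/\delta)/\log n$ processes. Beyond that point the order of the minimax separation improves only with longer trajectories.

## Appendix A. Proof of Theorem 1

Fix a test $(w,w',a,m,r)$ with $w$ and $w'$ sufficient. Put $p_\ell=p_\ell(a|w)$, $q_\ell=p_\ell(a|w')$ and $\Delta_\ell=p_\ell-q_\ell$. Complete the unobserved $Y_i,Y'_i$ by independent Bernoulli variables with means $p_\ell,q_\ell$.

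By sufficiency, each term of $Y_1,Y_1',Y_2,\dots$ is independent of the earlier terms and of the process up to the corresponding time $\tau_i\wedge n$ or $\tau_i'\wedge n$. Thus these variables are independent, and $O_i,O_i',f_i$ are predictable. We have $U_\ell=M_\ell+G_\ell+R_\ell$, where, with sums over $m<i\le2m$,
$$M_\ell=\sum f_i[O_i(Y_i-p_\ell)-O_i'(Y_i'-q_\ell)],$$
$$G_\ell=\Delta_\ell\sum O_if_i,\qquad R_\ell=(q_\ell-\hat q_\ell)\sum f_i(O_i-O_i').$$
The theorem follows from two lemmas.

**Lemma 1 (proven in Section A.1).** *Each of the following holds with probability at least $1-e^{-t}$:*
$$\sum M_\ell\le\sqrt{mLt},\qquad \sum M_\ell\ge-\sqrt{mLt},\qquad\sum|R_\ell|\le\mathrm{pen}(k)+\sqrt{mLt}.$$

**Lemma 2 (proven in Section A.2).** *Suppose each process closes at least $2m$ pairs with probability at least $1-\rho$. Put $\alpha=\sqrt m\,L^{-1}\sum|\Delta_\ell|$ and $y=\sqrt{r/m}$. With probability at least $1-2e^{-t}-64\rho$,*
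$$\frac1{L\sqrt m}\sum G_\ell\ge\frac\alpha{32}\min\{y\alpha,1\}-2\rho y^2\alpha-C\sqrt{t/L}.$$

*Part 1.* If the longest common suffix of $w,w'$ is sufficient, we may take all $\Delta_\ell=0$. By Lemma 1 the test then rejects with probability at most $2e^{-t}$. The sum of $e^{-t}$ over all tests is at most $\delta/8$. Rejections with an insufficient common suffix add only nodes of $T^*$.

*Part 2.* We may assume $\rho\le1/128$. Since $(\rho z)^{1/3}\ge\rho m^{-1/3}$, the choice $C_0\ge128$ ensures that $r\ge1$ exists. The longest common suffix of $w,w'$ is $\mathrm{par}(w)$, so it is enough to show that the test rejects. Outside an event of probability $2e^{-t}$, it does so if
$$\sum G_\ell>4\sqrt{mLt}+2\,\mathrm{pen}(k).\tag{A.1}$$

The variable $k$ is a sum of independent indicators with means at most $\rho$. Hence $\mathbb Ee^k\le e^{2L\rho}$, and $k\le\max\{4L\rho,2t\}$ except with probability $e^{-t}$. The function $\mathrm{pen}$ is increasing on $[0,4L]$ and satisfies $\mathrm{pen}(k)\le\sqrt{2kL/m}$. The right side of (A.1) is therefore at most $CL\sqrt m\,z$.

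By the choice of $r$, the number $y$ lies between $y_*/2$ and $y_*=\min\{1,\alpha_0/(128\rho)\}$. Since $\alpha\ge\alpha_0$, we get $2\rho y^2\le\min\{y\alpha,1\}/64$. Lemma 2 now gives
$$\frac1{L\sqrt m}\sum G_\ell\ge c\min\{\alpha_0,\alpha_0^2,\alpha_0^3/\rho\}-Cz\ge(cC_0-C)z.$$
This implies (A.1) if $C_0$ is large. The total failure probability is at most $5e^{-t}+64\rho\le\delta+128\rho$. ∎

### A.1. Proof of Lemma 1

The sum $\sum M_\ell$ is a martingale with $2mL$ increments, each in a predictable interval of length at most one. The Hoeffding–Azuma inequality gives the first two bounds.

For the third, fix a set of $j$ processes and a sign for each. By Hoeffding's inequality, the signed sum of their errors $\hat q_\ell-q_\ell$ exceeds
$$\sqrt{j\,[j\log(4eL/j)+t]/(2m)}$$
with probability at most $(j/4eL)^je^{-t}$. There are at most $(2eL/j)^j$ choices of set and signs. Summing over $j\ge1$, all these bounds hold together except with probability $e^{-t}$. Apply them to the $k$ processes with an unclosed pair. These satisfy $|R_\ell|\le|\hat q_\ell-q_\ell|$, and the others have $R_\ell=0$. ∎

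### A.2. Proof of Lemma 2

We first show that the weight $\varphi$ of one block satisfies
$$\Delta\,\mathbb E\varphi\ge\tfrac18|\Delta|\min\{\sqrt r|\Delta|,1\},\qquad \mathbb Ee^{u\sqrt r\Delta(\varphi-\mathbb E\varphi)}\le e^{Cu^2}\quad(u\in\mathbb R).\tag{A.2}$$
By symmetry assume $\Delta\ge0$. Let $W=\sum_{i\le r}(Y_i-Y_i')$ and $W'=W-Y_1$. The mean $\mathbb E\varphi$ vanishes at $p=q$ and is nondecreasing in $p$, with
$$\partial_p\mathbb E\varphi\ge\frac{\sqrt r}4\,\mathbb P(-4\sqrt r\le W'\le4\sqrt r-1).$$
For $\Delta\le r^{-1/2}$, the variable $W'$ has mean in $[-1,\sqrt r]$ and variance at most $r/2$. By Chebyshev's inequality the last probability is at least $7/8$. This proves the first claim.

For the second, let $\gamma=\sqrt r\Delta$ and $N=(W-r\Delta)/\sqrt r$, so that $\varphi=\mathrm{clip}((\gamma+N)/4)$. If $\gamma>8$ and $\varphi<1$, then $|N|\ge\gamma/2$. Thus $0\le\gamma(1-\varphi)\le16+4|N|$ in all cases. By Hoeffding's inequality $N$ is sub-Gaussian with an absolute constant, and (A.2) follows on centering.

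Let $\chi_\ell$ indicate that process $\ell$ closes fewer than $2m$ pairs. Let $o_b$ indicate that the first pair of $I_b$ is opened, and put
$$H_\ell=\Delta_\ell\,r\sum_{b=0}^{m/r-1}o_b\varphi_b,\qquad v_\ell=\frac m8|\Delta_\ell|\min\{\sqrt r|\Delta_\ell|,1\}.$$
If $\chi_\ell=0$, then $G_\ell=H_\ell$. Otherwise the two differ only in the coefficients of the last two $\varphi_b$ with $o_b=1$. Hence $|G_\ell-H_\ell|\le2r|\Delta_\ell|\chi_\ell$.

The indicator $o_b$ is determined before the outcomes in $I_b$. By (A.2), the terms $\Delta_\ell r\,o_b(\varphi_b-\mathbb E\varphi_b)$ are $Lm/r$ martingale differences, each conditionally sub-Gaussian with variance proxy $Cr$. Except with probability $e^{-t}$,
$$\sum H_\ell\ge\sum v_\ell(1-\chi_\ell)-C\sqrt{mLt}.$$

If $\sqrt r|\Delta_\ell|\ge1$, then $2r|\Delta_\ell|\le16v_\ell$. For the other processes the variables $2r|\Delta_\ell|\chi_\ell$ are independent and bounded by $2\sqrt m$. Their sum is at most $2\rho r\sum|\Delta_\ell|+C\sqrt{mLt}$, except with probability $e^{-t}$. By Markov's inequality, $\sum v_\ell\chi_\ell\le\frac1{64}\sum v_\ell$ except with probability $64\rho$. Altogether,
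$$\sum G_\ell\ge\tfrac12\sum v_\ell-2\rho r\sum|\Delta_\ell|-C\sqrt{mLt}.$$
To finish, use $\min\{u,1\}\ge u/(1+u)\ge\frac12\min\{u,1\}$ and Jensen's inequality for the convex function $u^2/(1+u)$. ∎

## Appendix B. Proof of Theorem 3

Throughout this appendix $n$ is large in terms of $\theta$, and
$$\rho=n^{-\theta},\qquad\varepsilon=\rho/n,\qquad Z=n^{\theta/4},\qquad R=n^{\theta/8},\qquad s=\sqrt{(\log R)/n}.$$

**The graph.** The letters $+,-$ are called *signs* and are identified with $\pm1$. A sequence is *admissible* if every $\star$ lies between two signs, and every maximal string of zeros has length exactly $n$ and lies between two signs. Such a string is a *pause*.

The subwords of length $n$ of admissible sequences are the *vertices* of a directed graph. The subwords of length $n+1$ are its *edges*, each leading from its first $n$ letters to its last $n$ letters. This graph is strongly connected and aperiodic. A *sign vertex* is one that ends in a sign, and a *star vertex* is one that ends in $\star$.

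A *circulation* is a real function $F$ on the edges whose inflow and outflow agree at each vertex $v$. We call their common value $F(v)$. A positive circulation of total mass one is the law of $n+1$ consecutive letters of the stationary Markov chain with transitions $F(va)/F(v)$. We identify the circulation with this chain. All such chains have the same support and finite order, so any group of them satisfies Assumption 2.

A circulation has *type* $(u,g)$ if, for all signs $\alpha,y$ and all vertices $x$ ending in $\alpha\star$,
$$F(0^ny)=\tfrac12F(0^n),\qquad F(xy)=\tfrac12\big(1+y(u+g\alpha)\big)F(x).$$
In a chain of this type the words $\pm\star$ are sufficient, with transition laws at distance $|g|$. If $g=0$, then $\star$ is sufficient.

For a sign vertex $v$ put
$$\eta_F(v)=F(v)-3\min_{a\in\{+,-,\star\}}F(va).$$
This is subadditive and positively homogeneous in $F$. A chain of type $(u,g)$ with $|u|+|g|\le1/2$ is *$K$-regular* if it is positive on all edges and, with $v$ ranging over sign vertices,
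$$F(v0)\ge\frac{\varepsilon F(v)}K,\qquad\sum_v\eta_F(v)\le K\varepsilon,\qquad\sum_v\Big(\eta_F(v)-\frac{F(v)}{100n}\Big)_+\le Ke^{-Z/32}.\tag{B.1}$$
We say *regular* when $K$ is an absolute constant.

**Reference chains.** Let $\chi$ be a function on sign vertices with values in $[\varepsilon,1/(400n)]$, and let $|u|+|g|\le1/2$. Define $P[\chi,u,g]$ as the chain of type $(u,g)$ that starts a pause from $v$ with probability $\chi(v)$, and otherwise chooses uniformly from $\{+,-,\star\}$. Put
$$Q=P[\varepsilon,0,0],\qquad Q_\pm=P[\varepsilon,0,\pm d]\quad(d\le1/2).$$
These three chains are regular.

For a vertex $v$, let $\xi_1,\dots,\xi_N$ be the products $\alpha y$ over the occurrences of $\alpha\star y$ in $v$. The positions of zeros and stars have the same law under $Q$ and $Q_\pm$. Given these positions, the first sign in $v$ is uniform by symmetry. Every later sign is a fresh uniform sign unless it follows a star. Therefore
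$$Q_\pm(v)=Q(v)\prod_i(1\pm d\xi_i),\tag{B.2}$$
and under $Q$ the $\xi_i$ are conditionally independent uniform signs.

For two chains $S_\pm$ and a star vertex $x$, write
$$S=\tfrac12(S_++S_-),\qquad E(x)=S(x+)-S(x-).$$
The theorem follows from three lemmas.

**Lemma 3 (Mixing; proven in Section B.1).** *For $n\ge n_0(K,\theta)$, a $K$-regular chain gives probability at least $1/20$ to each of $\pm\star$ and satisfies $\beta(b)\le\Gamma_0(K,\theta)b^{-\theta}$.*

**Lemma 4 (Absorbing an effect; proven in Section B.2).** *Let $S_\pm$ be regular of type $(0,\pm d)$. Suppose that*
$$\sum_x|E(x)|\le\varepsilon s,\qquad|E(x)|\le\varepsilon s\,n^{3\theta/4}Q(x)\ \text{ for all star vertices }x.\tag{B.3}$$
*Then (5.1) holds for some regular chains $B_j,F_j$ of type $(js,0)$ and some probability weights $\omega_j$.*

**Lemma 5 (Hiding its direction; proven in Section B.3).** *Let $\varepsilon\le d\le\rho/\sqrt n$ and $\lambda=d^2/\varepsilon$. There are regular chains $S_\pm$ of type $(0,\pm d)$ such that, for the laws of $n$ consecutive letters,*
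$$\mathrm{KL}(S\|Q)\le Cnd^2\lambda^2.$$
*Moreover $\sum_x|E(x)|\le Cd\lambda$. If $nZd\lambda\le1$, then also $|E(x)|\le CZd\lambda\,Q(x)$ for all star vertices $x$.*

By Lemmas 3 and 4, it remains to find $S_\pm$ satisfying (B.3) with $d=c\,d_\infty(n)$.

*Case 1: $\theta\ge1$.* Take $S_\pm=Q_\pm$ and put $D=\sum\xi_i$. By (B.2) and $dn\le1$,
$$|E(x)|=\frac d2|Q_+(x)-Q_-(x)|\le\frac d2\big[(1+d)^{|D|}-(1-d)^{|D|}\big]Q(x)\le3d^2|D|\,Q(x).$$
We have $\mathbb E_Q|D|\le\sqrt n$ and $|D|\le n\le\sqrt n\,n^{3\theta/4}$. For small $c$ we also have $3d^2\sqrt n\le\varepsilon s$, and (B.3) follows.

*Case 2: $\theta<1$.* Now $\varepsilon\le d\le\rho/\sqrt n$ and $d\lambda=c^3\varepsilon\sqrt{\log n/n}$. In particular $nZd\lambda\le1$. For small $c$, the chains of Lemma 5 satisfy (B.3). ∎

### B.1. Proof of Lemma 3

Pauses start at rate $F(0^n)=\sum_vF(v0)\le K\varepsilon$, so the letter $0$ has probability at most $K\rho$. Signs are at least as frequent as stars, so they have total probability at least $1/2-o(1)$. Since $F(va)\ge(F(v)-\eta_F(v))/3$ for $a\ne0$, each sign has probability at least $1/6-o(1)$. For the same reason each of $\pm\star$ has probability at least $1/18-o(1)$.

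A step from a sign vertex $v$ can be generated as follows. With probability $1-\eta_F(v)/F(v)$ it is *ordinary*, and the letter is uniform on $\{+,-,\star\}$. Otherwise it is *exceptional*. Split the exceptional probability into a *mild* part $\min\{\eta_F(v)/F(v),1/(100n)\}$ and a *severe* remainder. In stationarity, a step is exceptional with probability at most $K\varepsilon$, and severe with probability at most $\zeta=Ke^{-Z/32}$.

Couple two copies of the chain. If they are at the same vertex, they move together, and we say they have coalesced. Otherwise draw the kinds of their steps independently. Then use a common letter if the two conditional laws coincide, and independent letters if not.

Outside pauses, and in the absence of exceptional steps, both copies emit $+$ with probability at least $1/16$ at each step. From then on they emit the same letters until an exceptional step occurs. After $n$ common letters they have coalesced.

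From any two vertices, allow $n$ steps to leave the pauses, $n$ steps to emit a common $+$, and $n$ steps to coalesce. The probability that these $3n$ steps contain no severe step and fail to end in coalescence is at most $6/100+(15/16)^n\le1/2$.

Now start from independent stationary pasts. The probability that either copy starts in a pause, or makes an exceptional step by time $2n$, is at most $6K\rho$. The second copy is independent of the past of the first. So $\beta(b)$ is at most the probability of a disagreement at some time $\ge b$, which gives
$$\beta(b)\le(15/16)^b+C\rho\,2^{-b/(3n)}+2b\zeta.\tag{B.4}$$
For $b\ge2n$ the right side also bounds the probability of not having coalesced by time $b$.

It remains to treat very large $b$. We have $F(0^n)\ge\varepsilon/(3K)$. Conditioning the first copy to start at $0^n$, the bound at $b=n^2$ shows that its vertex is then within $o(1)$ of stationarity in total variation. By the first condition in (B.1), the chain reaches $0^n$ from any vertex within $C/\varepsilon$ steps with probability at least $7/8$. Distance to stationarity does not increase with time. Hence it is at most $1/4$ at time $b_0=\lceil C/\varepsilon\rceil+n^2$, from every vertex.

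By submultiplicativity [12, Chapter 4], the distance at time $b$ is at most $2^{-\lfloor b/b_0\rfloor}$. Thus $\beta(b)\le2^{1-\sqrt b}$ for $b\ge b_0^2$. For $b<b_0^2$ use (B.4), where $2b\zeta\le b^{-\theta}$ because $b_0$ is polynomial in $n$. Each of the remaining terms is at most $Cb^{-\theta}$. ∎

### B.2. Proof of Lemma 4

*Step 1: a comparison.* Let $\Lambda_j(v)$ be the product of $1+jsy$ over the occurrences of $\star y$ in $v$. We claim that any $B=P[\chi,js,0]$ and any sign vertex $v$ satisfy
$$B(v)\ge c\,Q(v)\Lambda_j(v),\qquad\text{and}\qquad B(v)\le C\,Q(v)\Lambda_j(v)\ \text{ if $v$ contains no zero.}\tag{B.5}$$
Indeed, zeros can occur in $v$ only as a prefix. Consider the initial part of $v$ up to its first nonzero letter. If this is a single letter, its probability is bounded below by an absolute constant under both chains. Otherwise its probability is $B(0^n)/2\ge\varepsilon/6$ under $B$, and lies in $[\varepsilon/6,\varepsilon/2]$ under $Q$.

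Condition each later letter on the preceding letters of $v$. After a sign, its probability lies in $[(1-1/n)/3,1/3]$ under both chains. After a star, it is $(1+jsy)/2$ under $B$ and $1/2$ under $Q$. Multiplying these factors proves (B.5).

*Step 2: the chains $B_j$.* For each star vertex $x$, choose a letter $b_x$ with $Q(b_xx)\ge Q(x)/4$. Let $v_x$ be the initial vertex of the edge $b_xx$, and let $v_{x,y}$ be the final vertex of the edge $xy$. These three sign vertices are the *neighbours* of $x$. Each has $Q$-probability at least $Q(x)/4$. Counting multiplicity, a vertex $v$ is a neighbour of at most five star vertices.

Let $W(v)$ be the sum of $|E(x)|/s$ over those star vertices, again with multiplicity. By (B.3),
$$\sum_vW(v)\le3\varepsilon,\qquad W(v)\le20\,\varepsilon n^{3\theta/4}Q(v).$$
For a large absolute constant $C_1$ define
$$\chi_j(v)=\varepsilon+C_1\frac{W(v)}{Q(v)}\min\Big\{R,\frac1{\Lambda_j(v)}\Big\},\qquad B_j=P[\chi_j,js,0].$$
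This is allowed because $n\chi_j(v)=O(n^{-\theta/8})$.

The first and third conditions in (B.1) are immediate for $B_j$. For the second, note that $\sum_v\eta_{B_j}(v)=\sum_vB_j(v)\chi_j(v)=B_j(0^n)$. By (B.5), vertices without zeros contribute at most $\varepsilon+C\sum W(v)\le C\varepsilon$ to this sum. Sign vertices with zeros have total probability at most $nB_j(0^n)$, so they contribute at most $B_j(0^n)/400$. Thus $B_j(0^n)\le C\varepsilon$, and $B_j$ is regular.

For each star vertex $x$, choose $j(x)\in\{-1,1\}$ to maximize $\Lambda_j(x)$. Since $\Lambda_1(x)\Lambda_{-1}(x)\ge(1-s^2)^{n/2}\ge1/R$, we have $\Lambda_{j(x)}(x)\ge1/R$. Passing to a neighbour $v$ adds at most one factor and removes at most one, so $R\Lambda_{j(x)}(v)\ge1/3$. By (B.5), if $C_1$ is large then
$$B_j(v)\chi_j(v)\ge16\,W(v)\tag{B.6}$$
whenever $j=0$, or $v$ is a neighbour of some $x$ with $j(x)=j$.

*Step 3: moving flow between the chains.* Let $\Pi_v$ be the unit flow along the path from a sign vertex $v$ to $0^n$ obtained by appending $n$ zeros. Writing $1_{b_xx}$ and $1_{xy}$ for unit flows on single edges, set
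$$H_x=-\Pi_{v_x}+1_{b_xx}+\sum_{y=\pm}\frac{1+j(x)sy}2\big(1_{xy}+\Pi_{v_{x,y}}\big).$$
One unit runs backwards from $0^n$ to $v_x$, moves to $x$, splits, and returns to $0^n$. Hence $H_x$ is a circulation of type $(j(x)s,0)$. Define
$$G_j=\sum_{x:\,j(x)=j}\frac{E(x)}{js}H_x\quad(j=\pm1),\qquad G_0=-G_1-G_{-1},$$
$$\widetilde F_{\pm1}=B_{\pm1}+G_{\pm1},\qquad\widetilde F_0=B_0+S+G_0.$$
Then $\sum_j\widetilde F_j=S+\sum_jB_j$. The circulations $\widetilde F_{\pm1}$ have type $(\pm s,0)$. Also $\widetilde F_0(x+)-\widetilde F_0(x-)=E(x)-E(x)=0$, so $\widetilde F_0$ has type $(0,0)$.

*Step 4: positivity and regularity.* At a sign vertex, $\sum_a|G_j(va)|\le2W(v)$, and this sum vanishes unless (B.6) applies. It is therefore always at most $B_j(v)\chi_j(v)/8$. Every edge leaving $v$ has $B_j$-weight at least $B_j(v)\chi_j(v)$. Consequently
$$|G_j(va)|\le\tfrac18B_j(va),\qquad\eta_{\widetilde F_j}(v)\le\tfrac32B_j(v)\chi_j(v)+1\{j=0\}\,\eta_S(v).\tag{B.7}$$

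So $\widetilde F_j$ is positive on edges that leave sign vertices. A star vertex receives flow only from sign vertices, and the type divides that flow in positive proportions. Positivity along pauses follows by induction on the number of terminal zeros. Thus $\widetilde F_j$ is positive on every edge.

By (B.7) the total mass of each $\widetilde F_j$ is at least $1/4$, and the three masses add to $4$. Write $\widetilde F_j=4\omega_jF_j$ with $F_j$ of mass one. This gives (5.1). The mixture $S$ satisfies (B.1) by convexity. Together with (B.7) and $\chi_j\le1/(400n)$, this gives (B.1) for $F_j$ with a larger absolute constant. ∎

### B.3. Proof of Lemma 5

Note that $\varepsilon\le d\le\lambda\le\rho$ and $Z\lambda=o(1)$.

*Step 1: construction.* We build a stationary process from independent *runs* of nonzero letters separated by pauses. Each run has a hidden uniform sign $\sigma$ and begins with an independent uniform sign. Let $\mu$ be the conditional mean of $\sigma$ given the letters of the run so far. The run is defined recursively.

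- After $\alpha\star$, emit the sign $y$ with probability $(1+\sigma d\alpha y)/2$.
- After a sign, start a pause with probability $\epsilon(\mu)\,[1+(\sigma-\mu)\,\mathrm{sgn}(\mu)/4]$, and otherwise choose uniformly from $\{+,-,\star\}$. Here $\epsilon(\mu)=\varepsilon$ if $|\mu|<Z\lambda$, and $\epsilon(\mu)=12d$ otherwise.

Given only the letters, the pause probability is $\epsilon(\mu)$, and the sign after $\alpha\star$ has mean $d\alpha\mu$. By Bayes' rule, a step from a sign that does not start a pause changes $\mu$ to
$$\mu-u\,\mathrm{sgn}(\mu),\qquad u=\frac{\epsilon(\mu)(1-\mu^2)}{4(1-\epsilon(\mu))}.$$
When $|\mu|\le1/2$ we have $\epsilon(\mu)/6\le u\le\epsilon(\mu)/2$. A step from a star changes $\mu$ to $(\mu+d\alpha y)/(1+d\alpha y\mu)$. This increment has conditional mean zero and size at most $2d$.

If $|\mu|\ge Z\lambda$, then $2d\le u\le6d$. It follows by induction that $|\mu|\le Z\lambda$ at stars and $|\mu|\le Z\lambda+2d\le1/2$ at signs.

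*Step 2: $\mu$ is typically of order $\lambda$.* Put $\kappa=1/(32\lambda)$, $V=\cosh(\kappa\mu)$ and $\nu=\kappa\varepsilon/16\le1/512$. A step from a star multiplies the conditional mean of $V$ by at most $\cosh(2\kappa d)\le e^\nu$.

At a step from a sign we have $\kappa u\le1$. If $\kappa|\mu|\ge2$, this step multiplies $V$ by at most $e^{-\kappa u\tanh1}\le e^{-2\nu}$. If $\kappa|\mu|<2$, it multiplies $V$ by at most $e^{8\nu}$. So the value $V'$ at the next sign of the run, taken as zero if there is none, satisfies
$$\mathbb E[V'\mid\text{letters so far}]\le e^{-\nu}V+C\nu.$$

Let $\bar N\le1/\varepsilon$ be the expected number of signs in a run. Let $\bar V$ be the expected sum of $V$ over these signs, which is finite because $V$ is bounded. Summing the last inequality gives $\bar V\le1+e^{-\nu}\bar V+C\nu/\varepsilon$. Since $1/\nu=512\lambda/\varepsilon$, we obtain $\bar V\le C/\varepsilon$.

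Every run ends exactly once, so $1\le\varepsilon\bar N+2\bar Ve^{-Z/32}$, and therefore $\bar N\ge1/(2\varepsilon)$. By the renewal–reward formula, the stationary process satisfies $\mathbb E[V;\text{sign}]\le C$. The value of $|\mu|$ at a star exceeds its value at the preceding sign by at most $\varepsilon$. Hence
$$\mathbb E[\mu^2;\text{star}]\le C\lambda^2,\qquad\zeta:=\mathbb P(\text{sign},\,|\mu|\ge Z\lambda)\le Ce^{-Z/32}.\tag{B.8}$$

*Step 3: the chains $S_\pm$.* Let $S_\sigma$ be the law of $n+1$ consecutive letters of the stationary process in which every run is drawn conditionally on the same value $\sigma$. This is a positive circulation of type $(0,\sigma d)$.

Reversing $\sigma$ and all the products $\alpha y$ reverses $\mu$ and preserves the pause probabilities. So the mean length of a run does not depend on $\sigma$. An edge meets exactly one run. Its stationary probability is its expected number of occurrences in $0^n\cdot\text{run}\cdot0^n$, divided by $n$ plus the mean length of a run. It follows that $S=(S_++S_-)/2$ is the law of $n+1$ letters of the process of Step 1.

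With $\sigma$ fixed, the pause probability is at least $\varepsilon/2$. It is at most $2\varepsilon$ unless $|\mu|\ge Z\lambda$, which happens at a sign with stationary probability at most $2\zeta$. Since $\eta_{S_\sigma}(v)=S_\sigma(v0)$, the chain $S_\sigma$ is regular.

*Step 4: the bounds.* For a vertex $x$ ending in $\alpha\star$ we have $E(x)=d\alpha\,\mathbb E[\mu;\text{the current vertex is }x]$. Thus $\sum|E(x)|\le Cd\lambda$ by (B.8), and $|E(x)|\le Zd\lambda\,S(x)$.

Factor $S(x)/Q(x)$ as in the proof of (B.5). The initial part contributes at most $C$, because $S(0^n)\le C\varepsilon$. A letter after a sign contributes at most one, and a letter after a star contributes at most $1+Zd\lambda$. Hence $S(x)\le CQ(x)$ when $nZd\lambda\le1$.

For the relative entropy, let $\Xi$ record $X_1$ and, if $X_1=0$, its position in the pause. Under $Q$ or the process of Step 1, write $\phi$ for the rate of pauses and $\psi$ for the probability of a sign. Each pause position has probability $\phi$, each sign has probability $\psi/2$ by symmetry, and $\star$ has probability $(\psi-\phi)/3$. Therefore
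$$n\phi+\psi+(\psi-\phi)/3=1.$$
Under $Q$ we have $\phi=\varepsilon\psi$, and under the other process $\phi=\varepsilon\psi+O(\zeta)$. So the two laws of $\Xi$ have ratio $1+O(\zeta/\varepsilon)$.

Under $Q$, the law of each next letter given the whole past is determined by $\Xi$ and the letters since. The chain rule and convexity of relative entropy give
$$\mathrm{KL}(S\|Q)\le C\zeta/\varepsilon+n\big(d^2\,\mathbb E[\mu^2;\text{star}]+\zeta\log(1/\varepsilon)\big).$$
Here we used that a sign with mean $u$ has relative entropy at most $u^2$ with respect to a uniform sign. Since $d\lambda\ge\varepsilon^2$ and $\zeta$ decays faster than every power of $n$, the right side is at most $Cnd^2\lambda^2$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

The upper bound needs one more lemma. Its error probability has the usual order for polynomially mixing sums [13], and we include a direct proof.

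**Lemma 6 (proven in Section C.3).** *Suppose a stationary process satisfies Assumption 3, and the words $w,w'$ have length at most $h$ and probability at least $\pi$. For large $n$, it closes at least $cn$ pairs with probability at least $1-Cn^{-\theta}$. The constants depend only on $\Gamma,\theta,h,\pi$.*

### C.1. Upper bound and Corollary 1

By Lemma 6, Theorem 1 applies with a power of two $m\asymp n$ and $\rho=Cn^{-\theta}$. If $\mathcal M$ has one element, then $t\le C\log(1/\delta)$ for words of length at most $h$. We may therefore take the parameter $z$ of Theorem 1 to be a constant multiple of the one in (4.1). This determines $r$, and we set $\mathcal M=\{(m,r)\}$.

For an $(h,\pi,d)$-separated leaf, some letter has average absolute difference at least $2d/|A|$. If $d\ge Cn^{-1/2}\Psi_{n^{-\theta}}(z)$, the leaf is therefore kept with probability at least $1-\delta-Cn^{-\theta}\ge3/4$. Since $d^*\le1$ trivially, this proves the upper bound.

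In Corollary 1 we have $|\mathcal M|\le(1+\log_2n)^2$ and $\delta\le1/\log n$, so again $t\le C\log(1/\delta)$. The required pair $(m,r)$ belongs to $\mathcal M$. A union bound over the words of length at most $h$ completes the proof. ∎

### C.2. Lower bound

We use the notation of Appendix B and ignore any additional letters of $A$. Put
$$t_0=\log(1/\delta),\qquad z_1=\sqrt{t_0/L},\qquad z_2=n^{-1-\theta}\sqrt{\log n}.$$
Take $\Gamma_0$ large enough in Lemma 3 to cover all the regular chains constructed there. Every group below then lies in $\mathcal G(\Gamma,\theta)$.

Let $\widetilde T$ have the first property in Definition 2, and let $\mathcal E=\{+\star\in\widetilde T\}$. Then $\mathbb P(\mathcal E)\le\delta$ for each of these groups in which $\star$ is sufficient.

*Step 1: the classical terms.* Let $d=\frac12\min\{1,\max(z_1,z_1^{1/2})/\sqrt n\}$. Give process $\ell$ the law $Q_{\sigma_\ell}$, where the $\sigma_\ell$ are independent uniform signs. In each resulting group, $+\star$ is an $(h,\pi,d)$-separated leaf. By (B.2), the likelihood ratio of this mixture to $Q^{\otimes L}$ has second moment
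$$\Big(\mathbb E_Q\frac{(1+d^2)^N+(1-d^2)^N}2\Big)^L\le\cosh(nd^2)^L\le e^{L\min\{nd^2,\,n^2d^4\}}\le\delta^{-1/2}.$$
By the Cauchy–Schwarz inequality, the mixture gives $\mathcal E$ probability at most $\delta^{1/4}\le1/2$. Hence $d^*\ge d$.

*Step 2: the floor.* Draw the $L$ laws independently from the left side of (5.1), with $d=c\,d_\infty(n)$. The right side shows that $\mathcal E$ has probability at most $\delta\le1/16$.

The proportion of processes with law $S_+$ or $S_-$ has mean $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. In that case $+\star$ is $(h,\pi,d/8)$-separated. Detection with probability $3/4$ would give $\mathbb P(\mathcal E)\ge3/28>1/16$. Thus
$$d^*\ge d/8\asymp n^{-1/2}\Psi_\rho(z_2).$$

*Step 3: the intermediate term.* Suppose $z_2\le z_1\le\rho^2$, and put $d=c(\rho z_1)^{1/3}/\sqrt n$ with $c$ small. For large $n$ we have $\varepsilon\le d\le\rho/\sqrt n$. Give process $\ell$ the law $S_{\sigma_\ell}$ of Lemma 5, with independent uniform $\sigma_\ell$. Again $+\star$ is $(h,\pi,d)$-separated. The data have law $S^{\otimes L}$, and
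$$\mathrm{KL}(S^{\otimes L}\|Q^{\otimes L})\le CLnd^6/\varepsilon^2=Cc^6t_0\le t_0/4.$$
By the data processing inequality, $t_0\,S^{\otimes L}(\mathcal E)\le t_0/4+\log2$. Since $t_0\ge4\log2$, we get $S^{\otimes L}(\mathcal E)\le1/2$, and so $d^*\ge d$.

If $z_1>\rho^2$, then $(\rho z_1)^{1/3}\le z_1^{1/2}$, and Step 1 covers this term. If $z_1<z_2$, Step 2 covers it. Since $\Psi_\rho(z_1+z_2)\le\Psi_\rho(z_1)+\Psi_\rho(z_2)$, the three steps prove the lower bound in (4.1). ∎

### C.3. Proof of Lemma 6

Choose a constant $g>h$ with $\Gamma(g-h)^{-\theta}\le\pi^2/2$. Let $J_i$ indicate that $w$ ends at time $i$ and $w'$ ends at time $i+g$. Then $\mathbb EJ_i\ge\pi^2/2$. Selecting successful times more than $g$ apart shows that the number of closed pairs is at least $(g+1)^{-1}\sum_{i=h}^{n-g-1}J_i$.

Put $\theta'=\min\{\theta,1/2\}$, $k=\lceil\theta/\theta'\rceil$ and $b=\lfloor n/(3k)\rfloor$. The range of summation contains $k$ intervals of length $b$ separated by gaps of length $b$. Since $|\mathrm{Cov}(J_0,J_i)|\le Ci^{-\theta'}$ for $i\ge1$, the sum over one interval has variance at most $Cb^{2-\theta'}$. By Chebyshev's inequality, it is below $b\pi^2/4$ with probability at most $Cn^{-\theta'}$.

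Applying the mixing bound across the gaps, all $k$ sums are this small with probability at most
$$(Cn^{-\theta'})^k+k\Gamma(b/2)^{-\theta}\le Cn^{-\theta}.$$
Outside this event, at least $b\pi^2/(4(g+1))\ge cn$ pairs are closed. ∎
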